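\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\opT}{\mathsf{T}}
\newcommand{\opR}{\mathsf{R}}
\newcommand{\opI}{\mathsf{Id}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\nul}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{\mathbf{prox}}

\title{A Short Proof and a Correction of the Linear Rate of ADMM for Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the linear convergence theorem of Ma, Li and Giannakis for Douglas-Rachford splitting on the dual of a decentralized problem. The theorem has two readings. If the dual function is restricted to its domain before splitting, as their argument requires, the theorem holds in full, and we prove it in a few lines with better constants. If it is not restricted, the iteration is decentralized ADMM, and we show that the theorem is false as stated. For ADMM we prove a corrected bound by completing one square in a suitable inner product. It holds on every connected weighted graph, loses at most a factor $3/8$ against the stated gap between the rate and one, and is faster than the stated optimal rate on poorly connected graphs. A two-cluster example shows that $3/8$ cannot be raised above $1/2$.
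\end{abstract}

\section{Introduction}

In decentralized optimization, $n$ nodes minimize a sum of private costs while exchanging messages with their neighbors only. The alternating direction method of multipliers (ADMM) suits this task, since each iteration consists of local minimizations and local averages. One would like to know how its speed depends on the costs and on the network.

Ma, Li and Giannakis~\cite{ma} approach this question through Douglas-Rachford splitting (DRS) on the dual problem. Their main result~\cite[Theorem~2]{ma} states a contraction factor in terms of the graph Laplacian. It is derived by showing that the dual function is strongly convex along a subspace, and then invoking the contraction theorem of Giselsson and Boyd~\cite{gb}. This reasoning applies when the proximal step is confined to the domain of the dual function. The proximal step of ADMM is not so confined, and we will see that the stated factor fails for ADMM.

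Hence no proof of the unmodified statement for ADMM exists. We give a short proof of the whole statement for the confined iteration, and a short proof of a corrected statement for ADMM. Neither uses a result of~\cite{ma} or~\cite{gb}.

\subsection{Related works}

\textbf{ADMM.}
Let $\kappa_f$ be the condition number of the cost, and $\chi$ the ratio of the largest degree to the spectral gap of the Laplacian. The closest valid result we know is due to Shi et al.~\cite{shi}. They combine a descent inequality with a separate estimate of the dual error and optimize a free parameter, which gives $O(\kappa_f\sqrt\chi+\chi)$ iterations per digit of accuracy. For a node-based variant, Makhdoumi and Ozdaglar~\cite{mo} obtain a count proportional to $\sqrt{\kappa_f}$. Our count is $O(\sqrt{\kappa_f\chi})$, an order known for accelerated methods~\cite{ksr}. Exact asymptotic rates are found by spectral methods in~\cite{iutzeler,franca}, and our example is a computation of that kind. Local linear convergence of relaxed ADMM is shown in~\cite{bastianello}.

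\textbf{Douglas-Rachford splitting.}
ADMM is DRS on the dual~\cite{gabay}, and DRS is a proximal point method~\cite{eb}. The tight rates of~\cite{gb,giselsson} need a constraint matrix of full row rank, which fails once a node takes part in two constraints. The form of the rate in Theorem~\ref{th:restricted} comes from~\cite{gb}.

\textbf{Primal-dual dynamics.}
Adding a cross term to the energy is a classical device for damped oscillators. Qu and Li~\cite{quli} apply it to continuous-time primal-dual dynamics, together with the secant matrix of Lemma~\ref{lem:secant}; see also~\cite{oj} for rates of these dynamics. Gokhale, Davydov and Bullo~\cite{gdb} extend it to redundant constraints. We borrow both devices. The cross term of~\cite{quli,gdb} contains the constraint matrix, whereas ours contains a pseudoinverse, which lets the estimate close with one square. Contractivity of the Chambolle-Pock method is obtained by another route in~\cite{dirren}.

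\subsection{Contributions}
\begin{enumerate}
\item For DRS on the restricted dual, we prove~\cite[Theorem~2]{ma} over its entire parameter range from one matrix identity. The improved constants are attained on every graph (Theorem~\ref{th:restricted}).
\item For ADMM and its relaxations, we prove a global contraction bound under the same assumptions, from any initial point (Theorem~\ref{th:admm}).
\item The bound for ADMM differs from the stated one in the constant, the range of relaxation, and the norm. We show that none of the three can be left unchanged (Proposition~\ref{prop:example}).
\end{enumerate}

\subsection{Notation}
The range, null space and pseudoinverse of a matrix $A$ are $\ran(A)$, $\nul(A)$ and $A^\dagger$. Unmarked norms are Euclidean or spectral. For $W\succ0$, we write $\ip{a}{b}_W=a^\tp Wb$ and $\|a\|_W^2=\ip{a}{a}_W$. For a convex function $g$, the conjugate is $g^*$, the point $\prox_{\gamma g}u$ minimizes $\gamma g+\frac12\|\cdot-u\|^2$, and $\opR_{\gamma g}=2\prox_{\gamma g}-\opI$.

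\section{Problem formulation}

\subsection{Problem statement}
We use the model of~\cite{ma}. Node $i$ holds a vector $x_i$ and a cost $f_i$. The nodes are covered by groups, and group $j$ holds a vector $z_j$. Each membership of a node $i$ in a group $j$ gives a constraint $x_i=z_j$, scaled by a positive weight. Stacking the variables and absorbing the weights into $A$ and $B$ gives
\begin{equation}\label{eq:problem}
\min_{x,z}\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.~to}\quad Ax=Bz.
\end{equation}

\begin{assumption}\label{as:f}
The function $f$ is differentiable, and both $f-\frac\alpha2\|\cdot\|^2$ and $\frac\beta2\|\cdot\|^2-f$ are convex, where $0<\alpha\le\beta$.
\end{assumption}

\begin{assumption}\label{as:g}
The communication graph is connected and has $n\ge2$ nodes.
\end{assumption}

\subsection{Communication graph}
Let $P$ be the orthogonal projector onto $\ran(B)$, which averages within groups. Put
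\[
Q=I-P,\qquad K=QA,\qquad M=PA.
\]
Thus $A=K+M$, and the two summands have orthogonal ranges. The Laplacian of~\cite{ma} is
\[
L=A^\tp A-A^\tp B(B^\tp B)^{-1}B^\tp A=K^\tp K.
\]
Its null space consists of the consensus vectors, so $L\ne0$. Let $\lambda$ and $\Lambda$ be its smallest and largest nonzero eigenvalues. Then $\lambda\le\Lambda\le\|A\|^2$ and $\|K^\dagger\|^2=1/\lambda$.

\section{Two splittings of the dual problem}

The dual of~\eqref{eq:problem} is to minimize $d=d_1+d_2$, where $d_1(\nu)=f^*(-A^\tp\nu)$ and $d_2$ is the indicator of $\nul(B^\tp)$. For $\gamma,\theta>0$, define
\begin{align*}
\opT&=(1-\theta)\opI+\theta\,\opR_{\gamma d_2}\opR_{\gamma d_1},\\
\opT_0&=(1-\theta)\opI+\theta\,\opR_{\gamma d_2}\opR_{\gamma d}.
\end{align*}
The second operator results from regarding $d_1$ as a function on the domain of $d$ only, as the analysis in~\cite[Section~IV-C]{ma} does. The fixed points of either operator do not depend on $\theta$.

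\begin{proposition}\label{prop:steps}
If $\nu=\prox_{\gamma d_1}u$, then there is a unique $x$ with $\nabla f(x)=-A^\tp\nu$, and
\begin{equation}\label{eq:T}
\nu=u+\gamma Ax,\qquad \opT u=u-2\theta(P\nu-\gamma Kx).
\end{equation}
If instead $\nu=\prox_{\gamma d}u$, and $x$ is defined in the same way, then
\begin{equation}\label{eq:T0}
\nu=Qu+\gamma Kx,\qquad \opT_0u=u+2\theta\gamma Kx.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Since $\nabla f^*=(\nabla f)^{-1}$, we have $\nabla d_1(\nu)=-Ax$. The formulas for $\nu$ are the optimality conditions of the proximal step, on the whole space and on $\nul(B^\tp)=\ran(Q)$ respectively. Now apply $\opR_{\gamma d_2}=Q-P$ to $2\nu-u$. This vector is $\nu+\gamma Ax$ in the first case and $(Q-P)u+2\gamma Kx$ in the second.
\end{IEEEproof}

\begin{remark}\label{rm:admm}
For $\theta=1/2$, \eqref{eq:T} gives
\begin{equation}\label{eq:half}
\opT u=Qu+\gamma(K-M)x.
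\end{equation}
Write $u=y-\gamma Bz$ with $B^\tp y=0$. Then $x$ minimizes $f(x)+y^\tp Ax+\frac\gamma2\|Ax-Bz\|^2$, and~\eqref{eq:half} says that $Bz^+=PAx$ and $y^+=y+\gamma(Ax-Bz^+)$. So $\opT$ is ADMM. In contrast, a step of $\opT_0$ solves $\nabla f(x)+\gamma Lx=-K^\tp u$. This is the method of multipliers~\cite{rock}, whose subproblem couples the nodes.
\end{remark}

\section{Convergence analysis}

This section states the two rate bounds and examines their tightness. Assumptions~\ref{as:f} and~\ref{as:g} are in force throughout.

\subsection{Preliminaries}

\textbf{Convex functions.}
Both proofs use the curvature of $f$ through one standard fact.

\begin{lemma}\label{lem:secant}
For any $x,x'$ and $\gamma>0$, there is a symmetric matrix $H$ such that
\[
\nabla f(x)-\nabla f(x')=\gamma H(x-x'),\quad
\tfrac\alpha\gamma I\preceq H\preceq\tfrac\beta\gamma I.
\]
\end{lemma}
\begin{IEEEproof}
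If $f$ is $C^2$, average $\nabla^2f/\gamma$ over the segment from $x'$ to $x$. Otherwise, do so for a sequence of mollifications of $f$. These satisfy Assumption~\ref{as:f}, and their gradients converge pointwise to $\nabla f$. Any limit point of the resulting bounded sequence of matrices serves as $H$.
\end{IEEEproof}

\textbf{The stated rate.}
The function $c(t)=(1-t)/(1+t)$ is decreasing for $t>0$, and $c(1/t)=-c(t)$. The constants of~\cite{ma} are $\hat\alpha=\lambda^2/(\beta\Lambda)$, $\hat\beta=\|A\|^2/\alpha$ and
\[
\hat c=\max\Big\{\frac{\gamma\hat\beta-1}{\gamma\hat\beta+1},\frac{1-\gamma\hat\alpha}{1+\gamma\hat\alpha}\Big\}=c(\hat\eps),
\]
where $\hat\eps=\min\{\gamma\hat\alpha,1/(\gamma\hat\beta)\}$.

\begin{claim}[{\cite[Theorem~2]{ma}}]
For $\gamma>0$ and $0<\theta<2/(1+\hat c)$, the DRS iterates satisfy, for some fixed point $\bar u$,
\[
\|u^{k+1}-\bar u\|\le\hat\delta\|u^k-\bar u\|,\qquad\hat\delta=|1-\theta|+\theta\hat c.
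\]
\end{claim}

Our bounds use, in place of $\hat\eps$,
\[
\eps=\min\Big\{\frac{\gamma\lambda}\beta,\frac{\alpha}{\gamma\|A\|^2}\Big\},\quad
\eps_0=\min\Big\{\frac{\gamma\lambda}\beta,\frac{\alpha}{\gamma\Lambda}\Big\}.
\]
Note that $\hat\eps\le\eps\le\eps_0\le1$.

\subsection{Linear convergence rate on the restricted dual}

\begin{theorem}\label{th:restricted}
Let $\gamma>0$, $c_0=c(\eps_0)$ and $0<\theta<2/(1+c_0)$. For every $u^0$, there is a fixed point $\bar u$ of $\opT_0$ such that the iterates $u^{k+1}=\opT_0u^k$ satisfy
\[
\|u^{k+1}-\bar u\|\le\big(|1-\theta|+\theta c_0\big)\|u^k-\bar u\|.
\]
Since $c_0\le\hat c$, the Claim holds in full for $\opT_0$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:restricted}.
\end{IEEEproof}

\subsection{Linear convergence rate of ADMM}

The operator $\opT$ needs another idea. By~\eqref{eq:T},
\[
\opR_{\gamma d_1}(u+e)=\opR_{\gamma d_1}u+e\quad\text{whenever }A^\tp e=0.
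\]
So $\opR_{\gamma d_1}$ is not a contraction unless $A$ has full row rank, contrary to~\cite[Lemma~2]{ma}. Errors in $\nul(A^\tp)$ decay only through their interaction with the group averages. We capture this interaction with the matrix
\begin{equation}\label{eq:W}
W=I-\frac\eps2(G+G^\tp),\qquad G=MK^\dagger,
\end{equation}
which appears in the analysis only. Multiplying the two terms in the definition of $\eps$ gives $\eps^2\le\lambda/\|A\|^2$. Hence $\eps\|G\|\le1$, and
\begin{equation}\label{eq:equiv}
\tfrac12I\preceq W\preceq\tfrac32I.
\end{equation}

\begin{theorem}\label{th:admm}
Let $\gamma>0$, $0<\theta<1$ and
\[
\delta=\max\big\{2\theta-1,\ 1-\theta+\theta\,c(\tfrac38\eps)\big\}<1.
\]
For every $u^0$, the operator $\opT$ has exactly one fixed point $\bar u$ in $u^0+\ran(A)+\ran(B)$, and the iterates $u^{k+1}=\opT u^k$ satisfy
\begin{equation}\label{eq:main}
\|u^{k+1}-\bar u\|_W\le\delta\|u^k-\bar u\|_W.
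\end{equation}
Let $(x^k,\nu^k)$ and $(\bar x,\bar\nu)$ correspond to $u^k$ and $\bar u$ through~\eqref{eq:T}. Then $(\bar x,\bar\nu)$ is primal-dual optimal, and
\begin{equation}\label{eq:euclid}
\begin{aligned}
\|\nu^k-\bar\nu\|^2+\gamma^2\|A(x^k-\bar x)\|^2&\le\|u^k-\bar u\|^2\\
&\le3\delta^{2k}\|u^0-\bar u\|^2.
\end{aligned}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:admm}.
\end{IEEEproof}

Theorem~\ref{th:admm} pays an absolute constant, but it drops the factor $\lambda/\Lambda$ contained in $\hat\alpha$. The next corollary weighs the two effects.

\begin{corollary}
Let $0<\theta\le3/4$ and $\kappa=\beta\|A\|^2/(\alpha\lambda)$. For every $\gamma$, we have $1-\delta\ge\frac38(1-\hat\delta)$. The choice $\gamma=\sqrt{\alpha\beta/\lambda}\,/\|A\|$ gives
\[
\delta=1-\frac{6\theta}{8\sqrt\kappa+3},
\]
which is smaller than $\min_\gamma\hat\delta$ whenever $\Lambda/\lambda>64/9$.
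\end{corollary}
\begin{IEEEproof}
Put $\mu=3\eps/8\le3/8$. The second term in $\delta$ is $1-2\theta\mu/(1+\mu)$, which exceeds $1/2\ge2\theta-1$. Also $\hat\delta=1-2\theta\hat\eps/(1+\hat\eps)$, so the first assertion follows from $\hat\eps\le\eps$. The given $\gamma$ yields $\mu=3/(8\sqrt\kappa)$, while $\max_\gamma\hat\eps=\sqrt{\lambda/(\Lambda\kappa)}$.
\end{IEEEproof}

\begin{remark}
For a single group with unit weights, $A=I$ and $\lambda=\Lambda=1$. Appendix~\ref{app:restricted}, with $I$ in place of $K$, then shows that $\opR_{\gamma d_1}$ is $\hat c$-contractive. So the Claim does hold for $\opT$ in this case, which is the one covered by~\cite{gb}.
\end{remark}

\subsection{Tightness of the bounds}

Theorem~\ref{th:restricted} is attained on every graph when $\theta\le1$ and $\gamma^2\le\alpha\beta/(\lambda\Lambda)$, a range that contains the optimal parameters. Indeed, take $f=\frac\beta2\|\cdot\|^2$ and $u^0=Kh$, where $Lh=\lambda h$ and $h\ne0$. Then~\eqref{eq:T0} gives $\opT_0u^0=(1-\theta+\theta c_0)u^0$.

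For ADMM, consider two cliques of $\Delta\ge3$ nodes each, joined by a perfect matching. Use scalar variables, unit weights, one group per edge, and $f=\frac12\|\cdot\|^2$. Then $A^\tp A=\Delta I$, and $L$ is half the ordinary Laplacian. The graph is the Cartesian product of a clique and an edge, so $L$ has eigenvalues $0$, $1$, $\Delta/2$ and $\Delta/2+1$. Thus
\[
\alpha=\beta=\lambda=1,\qquad\Lambda=\Delta/2+1,\qquad\|A\|^2=\Delta.
\]

\begin{proposition}\label{prop:example}
In this example, for every $\gamma>0$, each of the following holds for some nonzero $u^0$.
\begin{enumerate}
\item[(a)] For $\theta=1/2$, the initial multiplier $Qu^0$ is zero, $u^k\to0$, and
\[
\limsup_{k\to\infty}\|u^k\|^{1/k}\ge\sqrt{\frac{\gamma(\Delta-1)}{1+\gamma\Delta}}.
\]
\item[(b)] For every $\theta$, $u^k=(1-2\theta)^ku^0$.
\item[(c)] For $\theta=1/2$, $u^k\to0$ and $\|u^1\|=\sqrt{1-1/\Delta}\,\|u^0\|$.
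\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:example}.
\end{IEEEproof}

\textbf{The constant.}
Take $\Delta=16$, $\theta=1/2$ and $\gamma=3/4$, the step size recommended in~\cite{ma}. Then $\hat\eps=1/12$ and $\hat\delta=12/13<0.924$. By (a), the actual rate is at least $\sqrt{45/52}>0.930$. So the Claim fails for ADMM even asymptotically, and in every norm.

Next take $\gamma=1/\sqrt\Delta$, so that $\eps=1/\sqrt\Delta$. The lower bound in (a) becomes $\sqrt{1-\eps}=1-\eps/2+O(\eps^2)$, while $\delta=1/(1+\frac38\eps)$. Letting $\Delta\to\infty$ shows that $3/8$ cannot be replaced by a number above $1/2$.

\textbf{The relaxation.}
By (b), the term $2\theta-1$ in $\delta$ cannot be removed. The iterates may oscillate for $\theta=1$ and diverge for $\theta>1$, although the Claim allows such values.

\textbf{The norm.}
For $\gamma=1/\sqrt\Delta$, the factor in (c) is $\sqrt{1-\eps^2}$. So~\eqref{eq:main} fails in the Euclidean norm for large $\Delta$, whichever positive constant replaces $3/8$.

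\section{Conclusions and discussion}

The rate of~\cite{ma} is valid for DRS on the restricted dual, where it follows from one matrix identity. It is not valid for decentralized ADMM. After a change of inner product, one completed square gives ADMM a rate of the same form with a better dependence on the graph. The best constant in that rate lies between $3/8$ and $1/2$, and we have not determined it.

\appendices

\section{Proof of Theorem~\ref{th:restricted}}\label{app:restricted}

By~\eqref{eq:T0}, $\opT_0$ maps the affine space $u^0+\ran(K)$ into itself. Take $u,u'$ in this space, with pairs $(x,\nu)$ and $(x',\nu')$ as in~\eqref{eq:T0}. Put
\begin{equation}\label{eq:diff}
e=u-u',\qquad w=\nu-\nu',\qquad\xi=\gamma(x-x').
\end{equation}
Then $w=e+K\xi\in\ran(K)$, and Lemma~\ref{lem:secant} gives $H\xi=-A^\tp w=-K^\tp w$. With $N=KH^{-1}K^\tp$, we obtain $K\xi=-Nw$ and $e=(I+N)w$. Therefore
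\[
\opT_0u-\opT_0u'=(1-\theta)e+\theta(I-N)(I+N)^{-1}e.
\]
On $\ran(K)$, the symmetric matrix $N$ has its eigenvalues in $[\gamma\lambda/\beta,\gamma\Lambda/\alpha]\subset[\eps_0,1/\eps_0]$, where $|c(t)|\le c_0$. The right side thus has norm at most $(|1-\theta|+\theta c_0)\|e\|$. This factor is below one for the stated $\theta$, and Banach's fixed-point theorem finishes the proof.

\section{Proof of Theorem~\ref{th:admm}}\label{app:admm}

By~\eqref{eq:T}, $\opT$ maps $u^0+\ran(A)+\ran(B)$ into itself. Take $u,u'$ in this space, with pairs as in~\eqref{eq:T}, and define $e,w,\xi$ by~\eqref{eq:diff}. Lemma~\ref{lem:secant} and the definition of $\eps$ give
\begin{equation}\label{eq:H}
A^\tp w=-H\xi,\qquad\eps\|A\|^2I\preceq H\preceq(\lambda/\eps)I.
\end{equation}
Since $w=e+A\xi\in\ran(A)+\ran(B)$, we can write $Qw=Ks$ with $s\perp\nul(K)$. In particular, $\lambda\|s\|^2\le\|Ks\|^2$. Put
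\[
p=Ks-M\xi,\qquad r=Pw-K\xi.
\]
Then $e=p+r$ and $\opT u-\opT u'=e-2\theta r$.

\textbf{The key inequality.}
We show that
\begin{equation}\label{eq:key}
\ip{p}{r}_W\ge\mu\|p\|_W^2,\qquad\mu=\tfrac38\eps.
\end{equation}
As $K^\dagger P=0$, we have $Gp=Ms$ and $Gr=-MK^\dagger K\xi$. Orthogonality of $\ran(P)$ and $\ran(Q)$, together with~\eqref{eq:H}, gives
\begin{align*}
\ip{p}{r}&=-\ip{A\xi}{w}=\xi^\tp H\xi,\\
\ip{Gp}{r}&=\ip{As}{w-Ks}=-s^\tp H\xi-\|Ks\|^2,\\
\ip{p}{Gr}&=\ip{M\xi}{MK^\dagger K\xi}\le\|A\|^2\|\xi\|^2\le\xi^\tp H\xi/\eps.
\end{align*}
Insert these in~\eqref{eq:W} and complete the square with $v=\xi+\frac\eps2s$:
\begin{align*}
\ip{p}{r}_W&\ge\tfrac12\xi^\tp H\xi+\tfrac\eps2s^\tp H\xi+\tfrac\eps2\|Ks\|^2\\
&=\tfrac12v^\tp Hv-\tfrac{\eps^2}8s^\tp Hs+\tfrac\eps2\|Ks\|^2\\
&\ge\tfrac\eps2\|Mv\|^2+\tfrac{3\eps}8\|Ks\|^2.
\end{align*}
The last step uses both bounds on $H$ in~\eqref{eq:H}. This proves~\eqref{eq:key}, because
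\begin{align*}
\|p\|_W^2&=\|Ks\|^2+\|M\xi\|^2+\eps\ip{Ms}{M\xi}\\
&\le\|Ks\|^2+\|Mv\|^2.
\end{align*}

\textbf{The contraction.}
What remains is the usual estimate for the resolvent of a strongly monotone operator. With $\tau=1/(1+\mu)$, inequality~\eqref{eq:key} reads $\|p\|_W^2\le\tau\ip{p}{e}_W$, or equivalently $\|2p-\tau e\|_W\le\tau\|e\|_W$. Hence
\[
\opT u-\opT u'=(1-2\theta+\theta\tau)e+\theta(2p-\tau e)
\]
has $W$-norm at most $(|1-2\theta+\theta\tau|+\theta\tau)\|e\|_W$. This factor equals $\delta$, since $c(\mu)=2\tau-1$. Banach's theorem gives $\bar u$ and~\eqref{eq:main}.

At the fixed point, \eqref{eq:T} gives $P\bar\nu=\gamma K\bar x$. The two sides are orthogonal, so both vanish. Together with $\nabla f(\bar x)=-A^\tp\bar\nu$, these are the optimality conditions of~\eqref{eq:problem}. Finally, \eqref{eq:euclid} follows from $\|e\|^2=\|w\|^2+\|A\xi\|^2+2\xi^\tp H\xi$, \eqref{eq:equiv} and~\eqref{eq:main}.

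\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

Here~\eqref{eq:T} gives $x=-A^\tp u/(1+\gamma\Delta)$, so $\opT$ is linear. By Theorem~\ref{th:admm}, $u^k\to0$ whenever $\theta=1/2$ and $u^0\in\ran(A)+\ran(B)$.

Let $h$ equal $1$ on one clique and $-1$ on the other, so that $Lh=h$. The vectors $a=Kh$ and $b=Mh$ are nonzero, orthogonal, and lie in $\ran(A)+\ran(B)$. They satisfy
\[
A^\tp a=h,\quad A^\tp b=(\Delta-1)h,\quad\|b\|^2=(\Delta-1)\|a\|^2.
\]

(a) With $t=\gamma/(1+\gamma\Delta)$, formula~\eqref{eq:half} gives
\[
\opT a=a-t(a-b),\qquad\opT b=-t(\Delta-1)(a-b).
\]
On the plane spanned by $a$ and $b$, the map $\opT$ has determinant $t(\Delta-1)$, and hence spectral radius at least $\sqrt{t(\Delta-1)}$. Take $u^0=b$. Since $b$ and $\opT b$ span the plane, $\limsup\|u^k\|^{1/k}$ equals that spectral radius.

(b) The graph has $\Delta^2$ edges and only $2\Delta$ nodes, so $\ran(B)$ contains a nonzero $u^0$ with $A^\tp u^0=0$. Then $x=0$ and $P\nu=u^0$ in~\eqref{eq:T}, so $\opT u^0=(1-2\theta)u^0$.

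(c) Take $u^0=(\Delta-1)a-b$. Then $A^\tp u^0=0$, so $x=0$ and $u^1=Qu^0=(\Delta-1)a$. The assertion follows from $\|u^0\|^2=\Delta(\Delta-1)\|a\|^2$.

\end{document}
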